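\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf R}
\newcommand{\prob}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\Eh}{\widehat{\mathbf E}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}

\title{A Sharp Risk Threshold for Learning\\ Decision-Focused Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well one uncertainty set can be tailored, from data, to a family of convex robust problems with bounded costs and $L$ constraints that are affine in the uncertainty. The distribution is unknown, but the joint law of the uncertainty and the context is at most $\Gamma$ times the product of its marginals. Our benchmark is the best convex set that carries a conditional value-at-risk certificate of risk $\eta$ for any $r$ constraints, with bounded second moments. This class includes every closed convex set of coverage $1-\eta$. We prove that matching the expected cost of this benchmark requires multiplying the risk by exactly
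\[
\lambda=\frac{1}{1-(1-1/K)^r},\qquad K=\Gamma L\in\{2,3,\dots\},
\]
which is at most $e/(e-1)$ when $r\ge K$. At any risk above $\lambda\eta$, polynomially many samples suffice, and their number does not depend on the dimension of the uncertainty. At any risk below $\lambda\eta$, every learner needs a number of samples exponential in that dimension. The upper bound is attained by an exhaustive search over a closed-form family of polytopes. When the certificate is written in the given scaling of the constraints and discards no outcomes, stochastic gradient descent on a convex loss attains the same optimal factor.
\end{abstract}

\section{Introduction}

In robust optimization (RO), a decision must satisfy its constraints at every point of an uncertainty set, so this set determines both the cost and the reliability of the decision~\citep{bental}. There are two standard ways to obtain a joint probabilistic guarantee for several constraints. The set may cover most of the probability mass, which forces it to be large in high dimension. Or it may protect each constraint at an equal share of the risk, which ignores that protection is more expensive for some constraints than for others.

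\citet{wang} propose to learn the set from the decisions that it induces on a family of contextual problems. They show that, with several constraints, an ellipsoid built from the exact moments can be suboptimal, and that reshaping it can lower the cost. Their training problem is bi-level and nonconvex, and their finite-sample guarantee requires more samples than the set has parameters. They name the absence of a global optimality guarantee as a limitation, and suggest that a better understanding of the geometry could lead to sets in closed form.

We address these two questions for a set that is shared by the problem family, after any fixed contextual shift and scaling. We do not fix a parametric shape. Instead, we compare with all convex sets whose guarantee can be proved by combining coverage with the conditional value-at-risk (CVaR). Each such set contains a set of one explicit form, at a known price in risk. Sets of this form can be learned from a number of samples that does not grow with the dimension, and no learner with that property pays a smaller price.

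\subsection{Our contributions}

We assume bounded convex costs, $n$ decision variables, $L$ constraints affine in $u\in\R^m$, and a known bound $\Gamma$ on the dependence between $u$ and the context (Assumptions~\ref{ass:problem} and~\ref{ass:dep}). We write
\begin{equation}\label{eq:lambda}
K=\Gamma L,\qquad \lambda=\big(1-(1-1/K)^r\big)^{-1}.
\end{equation}
The benchmark consists of the sets that are \emph{certified} for $r$ constraints at risk $\eta$, with second moments at most $B$ (Definition~\ref{def:cert}).

\begin{itemize}
\item We give a family of polytopes with one score per data point. For an empirical distribution, every certified set contains a member of this family at any risk budget above $\lambda\eta$ (Theorem~\ref{thm:structure}).
\item We learn a member whose expected cost is within $\epsilon$ of the best certified set and whose decisions violate the constraints with probability at most $\lambda\eta+\epsilon$. The sample size is polynomial in $n,K,r,B$, and $1/\epsilon$, and independent of $m$ (Theorems~\ref{thm:erm} and~\ref{thm:safe}). This learner is not computationally efficient.
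\item We prove global, finite-iteration guarantees for a stochastic gradient method that solves one convex program per step. It competes with all policies certified in the given scaling of the constraints, without discarded outcomes (Theorem~\ref{thm:sgd}). It needs no uniqueness, nondegeneracy, or differentiability of the robust solutions.
\item We show that $\lambda$ is optimal in both results for every $K\ge2$ and $r\ge1$. Below it, $e^{\Omega(m)}$ samples are necessary, even with one decision variable and a known distribution of $u$ (Theorem~\ref{thm:lower}).
\end{itemize}

For instance, with independent noise and $r=L$, the price is $4/3$ for two constraints and never exceeds $e/(e-1)\approx1.58$. A set chosen without seeing the problems must pay a factor $L$ in the worst case (Remark~\ref{rem:blind}).

\subsection{Related work}

\paragraph{Decision-focused uncertainty sets.}
Besides \citet{wang}, end-to-end methods include those of \citet{chenreddy} and \citet{yeh}, who train sets under coverage requirements. \citet{stratigakos} study sets calibrated on downstream decisions in power systems. The closest optimality result that we know is due to \citet{chenzhou}. They compare a learned conformal polyhedron with the best polyhedron having the same number of facets. Their bound grows with the VC dimension of that class and includes the optimization error of a nonconvex training problem. Our benchmark contains coverage sets of every convex shape, as well as sets of very low coverage. In return, we guarantee constraint satisfaction rather than coverage, and we need the bound $\Gamma$.

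\paragraph{Sets with probabilistic guarantees.}
\citet{bgk} construct sets whose guarantee holds for any constraint that they are used to protect. Our family interpolates between two known constructions, the CVaR sets of \citet{brown} and \citet{natarajan}, and the convex hull of the samples left after discarding~\citep{campi}. Its analysis rests on the inequality $\max_l h_l\le\psi+\sum_l(h_l-\psi)_+$, which goes back to \citet{meilijson}. \citet{csst} use this inequality to approximate a single joint chance constraint. Here one function $\psi$ is learned for a whole family of problems, and we determine how much this sharing loses.

\paragraph{Greedy covering.}
The form of the constant~\eqref{eq:lambda} is familiar from facility location and submodular maximization. Lemma~\ref{lem:greedy} is the greedy analysis of \citet{cfn} and \citet{nwf}, and our lower bound contrasts random sets with partitions, as in \citet{feige}. To our knowledge, this constant has not been identified before as a statistical threshold for learning uncertainty sets.

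\subsection{Layout of the paper}

Section~\ref{sec:problem} defines the problem and the benchmark. Section~\ref{sec:sets} gives the closed-form sets, and Section~\ref{sec:learn} shows how to learn them. Section~\ref{sec:guarantees} proves the probabilistic guarantees, and Section~\ref{sec:lower} proves the lower bound. The appendix contains the proof that common sets are certified.

\section{The optimization problem}\label{sec:problem}

\subsection{The joint formulation}

A context $x$ is observed before the decision, and an uncertain parameter $u\in\R^m$ after it. We write $\prob_u$ and $\prob_x$ for their marginal laws. If maps $b(\cdot)$ and $A(\cdot)$ have been fitted beforehand, then $u$ stands for the standardized residual, and a set $\U$ of residuals corresponds to the contextual set $b(x)+A(x)\U$. The cost of $\U$ at $x$ is
\begin{equation}\label{eq:ro}
V(\U,x)=\begin{array}[t]{ll}
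\underset{z\in Z(x)}{\mbox{minimize}}&f(z,x)\\
\mbox{subject to}&g_l(z,u,x)\le0\quad\forall u\in\U,\quad l=1,\dots,L.
\end{array}
\end{equation}
An uncertain objective enters through an epigraph constraint. If~\eqref{eq:ro} is infeasible, no decision is made and we charge $V(\U,x)=1$. The \emph{risk} of a policy $z(\cdot)$ is the probability, over $(u,x)$, that it makes a decision with $\max_lg_l(z(x),u,x)>0$. We seek a set with small cost $\E_xV(\U,x)$ whose robust decisions have small risk.

\begin{assumption}[Problem class]\label{ass:problem}
For every $x$, the set $Z(x)\subset\R^n$ is nonempty, compact, and convex, and $f(\cdot,x):Z(x)\to[0,1]$ is continuous and convex. The constraints have the form $g_l(z,u,x)=p_l(z,x)^Tu+a_l(z,x)$, with $p_l$ affine in $z$ and $a_l$ continuous and convex in $z$.
\end{assumption}

The dependence of these data on $x$ is arbitrary. We take all functions and policies to be measurable.

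\begin{assumption}[Bounded dependence]\label{ass:dep}
The law of $(u,x)$ has a density $D(u,x)\le\Gamma$ with respect to $\prob_u\otimes\prob_x$. The bound $\Gamma\ge1$ is known, and is rounded up so that $K=\Gamma L$ is an integer.
\end{assumption}

A correctly specified location-scale model gives $\Gamma=1$. Larger values allow for dependence that the first-stage fit has missed.

\subsection{Safe and certified sets}

A nonempty closed convex set $S$ is \emph{$(r,\eta)$-safe} if any $r$ affine functions that are nonpositive on $S$ are simultaneously nonpositive with $\prob_u$-probability at least $1-\eta$. Our benchmark consists of the sets for which safety has a proof of the following kind.

\begin{definition}[Certified set]\label{def:cert}
A nonempty set $S$ is \emph{$(r,\eta,B)$-certified} if $S=\{u\mid g(u)\le0\ \forall g\in\G\}$ for a nonempty family $\G$ of affine functions, and there is a measurable $\Omega\subseteq\R^m$ such that, for all $g_1,\dots,g_r\in\G$,
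\begin{equation}\label{eq:cert}
\prob_u(\Omega^c)+\E_u\Big[\ones_\Omega\max_{i\le r}(1+g_i)_+\Big]\le\eta,
\qquad \E_u\big[\ones_\Omega(1+g_1)_+^2\big]\le B.
\end{equation}
\end{definition}

For $\Omega=\R^m$, the first inequality is the CVaR constraint $\alpha+\E(\max_ig_i-\alpha)_+/\eta\le0$ with the threshold scaled to $\alpha=-1$. In general, the outcomes outside $\Omega$ are discarded and their probability is charged in full.

Both inequalities are convex in each $g_i$, so they remain valid for the convex hull of $\G$. We therefore take $\G$ to be convex. By Farkas' lemma for infinite systems, every affine function that is nonpositive on $S$ is then a limit of functions
\begin{equation}\label{eq:farkas}
sg-t,\qquad g\in\G,\quad s,t\ge0.
\end{equation}
Since $\ones\{g>0\}\le(1+g)_+$, Fatou's lemma shows that certified sets are safe. The next result gives partial converses. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

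\begin{proposition}[Which sets are certified]\label{prop:cert}
Let $S$ be closed and convex, and let $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\prob_u(S)\ge1-\eta$, then $S$ is $(r,\eta,1)$-certified for every $r$.
\item[(b)] If $u$ is standard Gaussian, $\eta<1/2$, and $S$ is $(r,\eta)$-safe, then $(\rho/q)S$ is $(r,\eta,1)$-certified, where $q=\Phi^{-1}(1-\eta)$ and $\rho=\varphi(q)/\eta$.
\item[(c)] For any $\prob_u$, if $S=-S$ is compact with nonempty interior and is $(r,\eta)$-safe, then $2S$ is $(r,\,8\eta(1+2\log m),\,16m^2)$-certified.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{appx:cert}. The factor $\rho/q$ is the ratio of the Gaussian CVaR to the Gaussian quantile. It is about $1.37$ at $\eta=0.1$ and tends to $1$ as $\eta\to0$.

\subsection{Motivating example}

Let $u$ be standard Gaussian and independent of $x$, with $m\ge L$ and $\eta<1/2$ fixed. Suppose that every problem has one expensive constraint with normal $e_1$, and $L-1$ others whose normals are uniformly random. A safe ball requires a margin of order $\sqrt{\log L}$ on the expensive constraint. A set of coverage $1-\eta$ requires an average margin of order $\sqrt m$ on the others, by Urysohn's inequality. The set
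\[
S=\{u\mid\|u\|_2\le\Phi^{-1}(1-\eta/(2L)),\ u_1\le\Phi^{-1}(1-\eta/2)\}
\]
avoids both losses. It is $(L,\eta)$-safe, because a point that violates an inequality valid for $S$ must violate either the bound on $u_1$ or one corresponding tangent inequality of the ball.

This set spends part of the risk on a region common to all problems and divides the rest equally. The next section shows that this pattern is general.

\section{Uncertainty sets in closed form}\label{sec:sets}

Fix points $u^1,\dots,u^M$ and a risk budget $\bar\eta\in(0,1]$. We identify a function of $u$ with its vector of values at these points, and write $\Eh$ for the average over them. For a vector of \emph{scores} $\pi\in(-\infty,1]^M$, let
\begin{equation}\label{eq:delta}
\delta(\pi)=\frac{\bar\eta-\Eh[1-\pi_+]}{K}.
\end{equation}
We call $\pi$ \emph{admissible} if $\delta(\pi)>0$, and we then define
\begin{equation}\label{eq:set}
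\U(\pi)=\left\{\frac{\sum_jw_ju^j}{\sum_jw_j}\ \middle|\ 0\le w_j\le\ones\{\pi_j>0\},\quad\Eh[w\pi]\ge\delta(\pi)\right\}.
\end{equation}
This is the set of means of all weighted subsamples with a large enough total score. It is a polytope, being a perspective image of one. It is nonempty because $\Eh\pi_+=1-\bar\eta+K\delta(\pi)\ge\delta(\pi)$. The choice $\pi=\ones$ gives the CVaR set at level $\bar\eta/K$. Scores in $\{0,1\}$ with $\delta(\pi)\le1/M$ give the convex hull of the points of score one.

\begin{lemma}[Robust counterpart]\label{lem:dual}
Let $\pi$ be admissible and let $g$ be affine. Then $g\le0$ on $\U(\pi)$ if and only if
\begin{equation}\label{eq:counterpart}
\Eh\big[\ones\{\pi>0\}(t\pi+g)_+\big]\le t\,\delta(\pi)\quad\text{for some }t\ge0.
\end{equation}
In that case $\Eh[\pi_+\ones\{g>0\}]<\delta(\pi)$.
\end{lemma}

\begin{proof}
We have $g\le0$ on $\U(\pi)$ exactly when the maximum of $\Eh[wg]$ over the weights in~\eqref{eq:set} is nonpositive. Linear programming duality, with multiplier $t$ for the score constraint, gives~\eqref{eq:counterpart}. If the last claim failed, the weights $w=\ones\{\pi>0,\,g>0\}$ would be feasible and would give a point of $\U(\pi)$ where $g>0$.
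\end{proof}

Thus~\eqref{eq:ro} with the set $\U(\pi)$ is an explicit convex program with $O(ML)$ additional variables. The next lemma identifies the part of the risk that can be shared.

\begin{lemma}[Common envelope]\label{lem:greedy}
Let $\mathcal H$ be a nonempty family of nonnegative random variables with $\E\max_{i\le r}h_i\le a$ for all $h_1,\dots,h_r\in\mathcal H$. For every $b>\lambda a$, there is a function $\psi$, equal to the maximum of $0$ and fewer than $r$ members of $\mathcal H$, such that
\[
\E\psi+K\sup_{h\in\mathcal H}\E(h-\psi)_+\le b.
\]
\end{lemma}

\begin{proof}
Suppose not, and set $\psi_0=0$. For $k=0,\dots,r-1$, we can choose $h_{k+1}\in\mathcal H$ with $\E(h_{k+1}-\psi_k)_+>(b-\E\psi_k)/K$. With $\psi_{k+1}=\max\{\psi_k,h_{k+1}\}$, this gives $b-\E\psi_{k+1}\le(1-1/K)(b-\E\psi_k)$. Hence $\E\psi_r\ge b/\lambda>a$, a contradiction.
\end{proof}

Let $(\G,\Omega)$ satisfy~\eqref{eq:cert}, and let $\zeta>0$. We apply the lemma to the functions $h_g=\ones_\Omega(1+g)_+$, with $a=\eta-\prob_u(\Omega^c)$ and $b=\lambda a+\zeta$. Call the resulting envelope $\psi^\circ$, and set
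\[
\delta_0=\sup_{g\in\G}\E_u(h_g-\psi^\circ)_+,\qquad \pi^\circ=\ones_\Omega(1-\psi^\circ)_+.
\]
Since $1-\pi^\circ\le\ones_{\Omega^c}+\psi^\circ$ and $\lambda\ge1$, we have
\begin{equation}\label{eq:budget}
\E_u[1-\pi^\circ]+K\delta_0\le\prob_u(\Omega^c)+\E_u\psi^\circ+K\delta_0\le\lambda\eta+\zeta.
\end{equation}
Moreover, for any $\pi\le\pi^\circ$ and $g\in\G$, we have pointwise
\begin{equation}\label{eq:pointwise}
\ones\{\pi>0\}(\pi+g)_+\le(h_g-\psi^\circ)_+.
\end{equation}
Indeed, $\pi(u)>0$ implies $u\in\Omega$ and $\pi(u)\le1-\psi^\circ(u)$.

\begin{theorem}[Closed form]\label{thm:structure}
Let $\prob_u$ be uniform on $u^1,\dots,u^M$, and let $\lambda\eta<\bar\eta\le1$. Every set $\U(\pi)$ with admissible $\pi$ is $(K,\bar\eta)$-safe. Every $(r,\eta,B)$-certified set contains such a set, whatever the value of $B$.
\end{theorem}

\begin{proof}
For any affine functions $g_l$, we have on the sample
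\begin{equation}\label{eq:union}
\ones\{\max_lg_l>0\}\le(1-\pi_+)+\sum_l\pi_+\ones\{g_l>0\}.
\end{equation}
If there are $K$ of them, each nonpositive on $\U(\pi)$, then Lemma~\ref{lem:dual} bounds the average of the right side by $\Eh[1-\pi_+]+K\delta(\pi)=\bar\eta$.

For the second claim, take $\zeta<\bar\eta-\lambda\eta$. Then~\eqref{eq:budget} gives $\delta(\pi^\circ)>\delta_0\ge0$. By~\eqref{eq:pointwise}, every $g\in\G$ satisfies~\eqref{eq:counterpart} with $t=1$, so $\U(\pi^\circ)\subseteq S$.
\end{proof}

\section{Learning the uncertainty set}\label{sec:learn}

We now let the distribution be unknown. We observe $M+N$ independent pairs $(u,x)$, and keep the uncertain parameters $u^1,\dots,u^M$ of the first $M$ pairs and the contexts $x^1,\dots,x^N$ of the others. Fix $B\ge1$ and $\epsilon>0$ with $\lambda\eta+\epsilon\le1$, and set
\begin{equation}\label{eq:params}
\bar\eta=\lambda\eta+\frac\epsilon2,\qquad\tau=\frac{\epsilon}{8K},\qquad M\ge\frac{160(K^3+r)B}{\epsilon^3}.
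\end{equation}
This section bounds the cost of the learned sets. Section~\ref{sec:guarantees} bounds their risk.

\subsection{Competing with every certified set}

Let $\Pi$ be the set of admissible $\pi\in[0,1]^M$ whose entries are multiples of $\epsilon/8$. It has at most $(9/\epsilon)^M$ elements, and it contains the largest constant vector of the grid. Let $\hat\pi$ minimize $\sum_{i=1}^NV(\U(\pi),x^i)$ over $\Pi$.

\begin{theorem}[Global cost guarantee]\label{thm:erm}
Suppose that Assumption~\ref{ass:problem} and~\eqref{eq:params} hold, and that $N\ge2M\log(9/\epsilon)/\epsilon^2$. Then, for every $(r,\eta,B)$-certified set $S$,
\[
\E\,V(\U(\hat\pi),x)\le\E_xV(S,x)+\epsilon,
\]
where the left expectation is over the training data and a new context.
\end{theorem}

\begin{proof}
Construct $\psi^\circ$, $\pi^\circ$, and $\delta_0$ from the certificate of $S$ under the true law $\prob_u$, with $\zeta=\epsilon/8$. These objects do not depend on the data. Let $\pi^\star$ be the vector of values $\pi^\circ(u^j)$ rounded down to the grid, and define the event
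\[
\mathcal E=\{\Eh[1-\pi^\circ]\le\E_u[1-\pi^\circ]+\epsilon/8\}.
\]
By Chebyshev's inequality, $\prob(\mathcal E^c)\le16/(M\epsilon^2)$. On $\mathcal E$, we obtain from~\eqref{eq:budget}
\[
K\delta(\pi^\star)\ge\bar\eta-\E_u[1-\pi^\circ]-\epsilon/4\ge K\delta_0+\epsilon/8.
\]
Thus $\pi^\star\in\Pi$ and $\delta(\pi^\star)\ge\delta_0+\tau$.

Fix $g\in\G$. The variable $(h_g-\psi^\circ)_+$ has mean at most $\delta_0$ and variance at most $B$. By~\eqref{eq:pointwise}, Lemma~\ref{lem:dual}, and Chebyshev's inequality,
\begin{equation}\label{eq:fail}
\prob\Big(\mathcal E\text{ holds and }\max_{\U(\pi^\star)}g>0\Big)\le\frac{B}{M\tau^2}.
\end{equation}
The same bound holds for the functions~\eqref{eq:farkas}, which are positive only where $g$ is. It passes to their limits by Fatou's lemma, since a limit that is positive at a point has approximants that are eventually positive there. Hence~\eqref{eq:fail} holds for every fixed affine function that is nonpositive on $S$.

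Fix a context $x$ at which the problem with the set $S$ is feasible, and let $z$ be optimal for it. We apply~\eqref{eq:fail} to the $L$ functions $g_l(z,\cdot,x)$. On $\mathcal E$, except for an event of probability at most $LB/(M\tau^2)$, the decision $z$ is feasible for $\U(\pi^\star)$, so that $V(\U(\pi^\star),x)\le V(S,x)$. At the other contexts this inequality is automatic, as $V(S,x)=1$. Since costs lie in $[0,1]$, integration over $x$ gives
\[
\E\min_{\pi\in\Pi}\E_xV(\U(\pi),x)\le\E_xV(S,x)+\frac{16+64LK^2B}{M\epsilon^2}\le\E_xV(S,x)+\frac\epsilon2.
\]
Finally, condition on $u^1,\dots,u^M$. By Hoeffding's maximal inequality, the expected excess cost of the empirical minimizer over $\Pi$ is at most $\sqrt{\log|\Pi|/(2N)}\le\epsilon/2$.
\end{proof}

The proof does not show that the learned set is contained in $S$. It only shows that a suitable member of the family satisfies the $L$ inequalities that a typical problem needs. This is why the dimension $m$ does not appear.

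\subsection{A convex training algorithm}

We do not expect the search over $\Pi$ to be efficient in general. With a single context, optimizing over coverage sets is equivalent to solving a chance-constrained program, which is NP-hard~\citep{luedtke}. Training becomes convex if no outcomes are discarded and the scaling of the constraints is fixed, as in the CVaR constraint of \citet{wang}.

\begin{definition}[Certified policy]\label{def:policy}
A policy $z^\circ(x)\in Z(x)$ is \emph{$(r,\eta,B)$-certified} if~\eqref{eq:cert} holds with $\Omega=\R^m$ for the family of all functions $g_l(z^\circ(x),\cdot,x)$, as $l$ and $x$ vary.
\end{definition}

This requires the CVaR constraint for any $r$ of the policy's constraints, even when they come from different contexts. The policy may be induced by an ellipsoid, by a neural network, or by no set at all. A common threshold $\alpha<0$ other than $-1$ is handled by dividing all constraints by $|\alpha|$.

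We parameterize the scores as $\pi=\ones-\psi$, with
\[
\psi\in\Psi=\{\psi\in\R^M_+\mid d(\psi)\ge0\},\qquad d(\psi)=\frac{\bar\eta-\epsilon/8-\Eh\psi}{K}.
\]
Since $\delta(\ones-\psi)\ge d(\psi)+\tau$, all these scores are admissible. The training loss is
\begin{equation}\label{eq:loss}
F(\psi,x)=\min_{z\in Z(x)}\Big\{f(z,x)+\frac1\tau\max_{l\le L}\Big(\Eh\big(1+g_l(z,\cdot,x)-\psi\big)_+-d(\psi)\Big)_+\Big\}.
\end{equation}
We use the inner product $\Eh[\psi\psi']$ on $\R^M$, with norm $\|\cdot\|$, for subgradients and projections. When the problem data are polyhedral, \eqref{eq:loss} is a linear program and its dual solution gives a subgradient.

\begin{algorithm}[ht]
\caption{Stochastic gradient descent on the scores}\label{alg:sgd}
\begin{algorithmic}[1]
\State {\bf given} $u^1,\dots,u^M$, $x^1,\dots,x^N$, $\psi^1=0$, and step size $\gamma=\tau\sqrt{rB/N}$
\For{$i=1,\dots,N$}
\State solve~\eqref{eq:loss} at $(\psi^i,x^i)$ and take $v^i\in\partial_\psi F(\psi^i,x^i)$
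\State $\psi^{i+1}\gets$ projection of $\psi^i-\gamma v^i$ onto $\Psi$
\EndFor
\State {\bf return} $\hat\pi=\ones-\psi^I$, with $I$ uniform on $\{1,\dots,N\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global guarantee for gradient descent]\label{thm:sgd}
Suppose that Assumption~\ref{ass:problem} and~\eqref{eq:params} hold, and that $N\ge256\,rBK^2/\epsilon^4$. For every $(r,\eta,B)$-certified policy $z^\circ$, the output of Algorithm~\ref{alg:sgd} satisfies
\[
\E\,V(\U(\hat\pi),x)\le\E_xf(z^\circ(x),x)+\epsilon.
\]
\end{theorem}

\begin{proof}
\emph{Properties of the loss.}
The expression minimized in~\eqref{eq:loss} is jointly convex in $(z,\psi)$, so $F(\cdot,x)$ is convex. For any real $c$, the function $s\mapsto(c-s)_++s/K$ is $1$-Lipschitz. Hence $F(\cdot,x)$ is $(1/\tau)$-Lipschitz on $\R^M$. We claim that
\begin{equation}\label{eq:upper}
V(\U(\ones-\psi),x)\le F(\psi,x)\qquad\text{for all }\psi\in\Psi.
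\end{equation}
Let $z$ attain the minimum in~\eqref{eq:loss}. If the penalty term is at least $1$, the claim follows from $V\le1$. Otherwise $\Eh(1+g_l-\psi)_+\le d(\psi)+\tau\le\delta(\ones-\psi)$ for all $l$. By Lemma~\ref{lem:dual}, $z$ is then robustly feasible, which again gives~\eqref{eq:upper}.

\emph{The comparator.}
Construct $\psi^\circ$ and $\delta_0$ from the family in Definition~\ref{def:policy}, with $\zeta=\epsilon/8$. As $\psi^\circ$ is a maximum of fewer than $r$ functions $h_g$, we have $\E\|\psi^\circ\|^2=\E_u[(\psi^\circ)^2]\le rB$. The event $\mathcal E=\{\Eh\psi^\circ\le\E_u\psi^\circ+\epsilon/8\}$ therefore fails with probability at most $64rB/(M\epsilon^2)$. On $\mathcal E$, inequality~\eqref{eq:budget} gives $d(\psi^\circ)\ge\delta_0+\tau$, and in particular $\psi^\circ\in\Psi$.

Fix $x$, and let $Y_l$ be the sample mean of $(1+g_l(z^\circ(x),\cdot,x)-\psi^\circ)_+$ minus its true mean. The true mean is at most $\delta_0$, and $\E Y_l^2\le B/M$. On $\mathcal E$, taking $z=z^\circ(x)$ in~\eqref{eq:loss} and using $(y-\tau)_+\le y^2/(4\tau)$, we obtain
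\[
F(\psi^\circ,x)\le f(z^\circ(x),x)+\frac1{4\tau^2}\sum_{l=1}^LY_l^2.
\]

\emph{Regret.}
We use the standard analysis of projected gradient descent~\citep{zinkevich}. On $\mathcal E$, convexity and nonexpansiveness of the projection give
\[
\|\psi^{i+1}-\psi^\circ\|^2\le\|\psi^i-\psi^\circ\|^2-2\gamma\big(F(\psi^i,x^i)-F(\psi^\circ,x^i)\big)+\gamma^2/\tau^2.
\]
The average of $F(\psi^i,x^i)-F(\psi^\circ,x^i)$ is thus at most $\|\psi^\circ\|^2/(2\gamma N)+\gamma/(2\tau^2)$. Each $x^i$ is independent of $(\psi^i,u^1,\dots,u^M)$. We take expectations, using~\eqref{eq:upper} on $\mathcal E$ and $V\le1$ on its complement, and find
\[
\E\,V(\U(\hat\pi),x)\le\E_xf(z^\circ(x),x)+\frac{64rB+16LK^2B}{M\epsilon^2}+\frac{8K}{\epsilon}\sqrt{\frac{rB}{N}}.
\]
Each of the last two terms is at most $\epsilon/2$.
\end{proof}

\section{Probabilistic guarantees of constraint satisfaction}\label{sec:guarantees}

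The risk bound holds for all admissible scores simultaneously. It therefore covers both learners, every iterate of Algorithm~\ref{alg:sgd}, and any further tuning of the scores on the same data.

\begin{theorem}[Finite-sample guarantee]\label{thm:safe}
Suppose that Assumptions~\ref{ass:problem} and~\ref{ass:dep} hold, that $\bar\eta=\lambda\eta+\epsilon/2\le1$, and that
\begin{equation}\label{eq:M}
M\ge C\,\frac{\Gamma^2nL\log(2L)+\log(1/\beta)}{\epsilon^2}
\end{equation}
for a sufficiently large absolute constant $C$. With probability at least $1-\beta$ over $u^1,\dots,u^M$, for every admissible $\pi$, every policy whose decisions are robustly feasible for $\U(\pi)$ has risk at most $\lambda\eta+\epsilon$.
\end{theorem}

\begin{proof}
Let $\mathcal A_x$ consist of the empty set and the sets $\{u\mid\max_lg_l(z,u,x)>0\}$ for $z\in Z(x)$, and define
\[
\Delta(x)=\sup_{A\in\mathcal A_x}(\E_u-\Eh)\big[D(\cdot,x)\ones_A\big].
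\]
Let $A(x)\in\mathcal A_x$ be the violation set of the policy at $x$. We multiply~\eqref{eq:union} by $D(\cdot,x)$ and average. By Lemma~\ref{lem:dual} and $D\le\Gamma$,
\[
\Eh\big[D(\cdot,x)\ones_{A(x)}\big]\le\Eh\big[D(\cdot,x)(1-\pi_+)\big]+\Gamma L\,\delta(\pi).
\]
Almost surely, $\E_xD(u^j,x)=1$ for all $j$. Integrating over $x$, we find that the risk satisfies
\[
\E_x\E_u\big[D(u,x)\ones_{A(x)}(u)\big]\le\Eh[1-\pi_+]+K\delta(\pi)+\E_x\Delta(x)=\bar\eta+\E_x\Delta(x).
\]

It remains to bound $\E_x\Delta(x)$, which depends on neither $\pi$ nor the policy. For fixed $x$ and $l$, the functions $g_l(z,\cdot,x)$ lie in a vector space of dimension at most $n+2$. Their positivity sets have VC dimension at most $n+2$, so the class of unions $\mathcal A_x$ has VC dimension $O(nL\log(2L))$. Symmetrization, contraction, and the VC bound for empirical processes~\citep[Sections 6.7 and 8.3]{vershynin} give $\E\Delta(x)=O(\Gamma\sqrt{nL\log(2L)/M})$, uniformly in $x$.

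Replacing one sample $u^j$ by $\tilde u$ changes $\E_x\Delta(x)$ by at most $\E_x[D(u^j,x)+D(\tilde u,x)]/M=2/M$. By McDiarmid's inequality, $\E_x\Delta(x)$ exceeds its mean by more than $\sqrt{2\log(1/\beta)/M}$ with probability at most $\beta$. Under~\eqref{eq:M}, we conclude that $\E_x\Delta(x)\le\epsilon/2$ with probability at least $1-\beta$.
\end{proof}

Dependence on the context inflates only the part of the risk that is divided among the constraints. This is why $\Gamma$ and $L$ enter the threshold through their product. When $\Gamma=1$, we may also apply the theorem with $\prob_x$ replaced by a point mass. The same bound then holds conditionally at any fixed context, including one unlike those seen in training.

\begin{corollary}[Coverage sets]\label{cor:coverage}
Suppose that Assumptions~\ref{ass:problem} and~\ref{ass:dep} hold and that $\eta+2\epsilon\le1$. From a number of samples polynomial in $n$, $K$, $1/\epsilon$, and $\log(1/\beta)$, one can learn a polytope whose expected cost is at most $\epsilon$ above that of any closed convex set of coverage $1-\eta$, and whose risk is at most $\eta+2\epsilon$ with probability at least $1-\beta$.
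\end{corollary}

\begin{proof}
Take $B=1$ and $r=\lceil K\log(2/\epsilon)\rceil$, so that $\lambda\le1+\epsilon$. Combine Proposition~\ref{prop:cert}(a) with Theorems~\ref{thm:erm} and~\ref{thm:safe}.
\end{proof}

\section{Optimality of the risk factor}\label{sec:lower}

We now show that no other family of sets or training method improves $\lambda$. A \emph{learner} is any randomized rule that maps a sample of pairs $(u,x)$ to a subset of $\R^m$. It may know $\prob_u$ and use unlimited computation, and its output need not be convex.

\begin{theorem}[Sharp threshold]\label{thm:lower}
Fix integers $r\ge1$, $L\ge1$, and $K\ge\max\{L,2\}$. Let $\Gamma=K/L$ and $0<\eta_0<\lambda\eta\le1$. There are $\epsilon,\kappa>0$ such that the following holds for all sufficiently large multiples $m$ of $K$. For every learner that uses at most $e^{\kappa m}$ samples, there is an instance with $n=1$, satisfying Assumptions~\ref{ass:problem} and~\ref{ass:dep}, on which
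\begin{itemize}
\item[(a)] some $(r,\eta,4)$-certified set and some $(r,\eta,4)$-certified policy have expected cost at most $\epsilon$;
\item[(b)] the learned set has expected cost above $2\epsilon$, or its robust solutions have expected risk above $\eta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $a\in(\eta_0,\lambda\eta)$, and then $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
a(1+\theta)(1/\lambda+\theta)\le\eta,\qquad a(1-\theta)^2>\eta_0.
\end{equation}
Set $\epsilon=\theta^2/(4L)$, $\kappa=\theta^2/(2r^3)$, and $T=\lfloor e^{2\kappa m}\rfloor$. Under $\prob_u$, let $u=0$ with probability $1-a$, and otherwise let $u$ be a uniformly random coordinate vector $e_j$. A \emph{block} is a subset $H\subset\{1,\dots,m\}$ of size $m/K$. We define
\[
g_H(u)=(1+\theta)\sum_{j\in H}u_j-1,
\]
and say that a set \emph{accepts} $H$ if $g_H\le0$ on it. We draw a list $H^1,\dots,H^T$ of independent uniform blocks, which is hidden from the learner.

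\emph{The instance.}
The decision is $z\in[0,1]$, and contexts are of two types.
\begin{itemize}
\item With probability $\theta$, the context is a block $H$ drawn uniformly from the list. The cost is $1-z$, all $L$ constraints equal $zg_H(u)$, and $u\sim\prob_u$. The robust solution is $z=1$ if $H$ is accepted, and $z=0$ otherwise.
\item With probability $1-\theta$, the context is a uniformly random tuple $(H_1,\dots,H_L)$ of disjoint blocks, independent of the list. The cost is $\epsilon(1-z)$, and the constraints are $z(1+g_{H_l}(u))-1$. Given this context, $u=0$ with probability $1-a$, and otherwise $u=e_j$ with $j$ uniform in $H_1\cup\dots\cup H_L$. If all $L$ blocks are accepted, the robust solution is $z=1$, and it is violated with probability $a$.
\end{itemize}
By symmetry, the marginal law of $u$ is $\prob_u$. The conditional probability of $e_j$ is at most $aK/(Lm)=\Gamma a/m$, so Assumption~\ref{ass:dep} holds.

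\emph{The benchmark.}
Consider $r$ list members with distinct indices, revealed one at a time. In expectation, each covers a fraction $1/K$ of the coordinates not yet covered. By Hoeffding's inequality for sampling without replacement, it exceeds this expectation by $\theta m/r$ with probability at most $e^{-2\theta^2m/r^2}$. We take a union bound over the $r$ steps and the at most $T^r\le e^{\theta^2m/r^2}$ tuples. With probability $1-o(1)$, every union of $r$ list members then has at most $(1/\lambda+\theta)m$ elements. We call such a list \emph{good}.

For a good list, the family $\G=\{g_{H^1},\dots,g_{H^T},-1\}$ satisfies~\eqref{eq:cert} with $\Omega=\R^m$ and $B=4$, by~\eqref{eq:theta}. The set $S$ that it defines contains $0$ and accepts the whole list, so its expected cost is at most $\epsilon$. The policy that takes $z=1$ on the first type and $z=0$ on the second has all its constraints in $\G$, and its cost is also at most $\epsilon$. Thus (a) holds for every good list.

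\emph{The learner.}
Suppose that (b) fails for every good list. Averaged over the list, the learner then has cost at most $2\epsilon+o(1)$ and risk at most $\eta_0+o(1)$. Let $p$ be the probability that its output rejects an independent uniform block.

The list index of a new context of the first type occurred in training with probability at most $e^{\kappa m}/T=o(1)$. If it did not occur, its block is uniform and independent of the learned set. The average cost is therefore at least $\theta(p-o(1))$, so
\[
p\le2\epsilon/\theta+o(1)\le\theta/L
\]
for large $m$. In a new context of the second type, each $H_l$ is a uniform block independent of the learned set. All $L$ are accepted with probability at least $1-Lp\ge1-\theta$. The average risk is thus at least $a(1-\theta)^2$, which contradicts~\eqref{eq:theta} for large $m$.
\end{proof}

\begin{remark}[The value of seeing the problems]\label{rem:blind}
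In the construction above, take $a=K\eta\le1$. Each halfspace $\{g_H\le0\}$ then has coverage $1-\eta$. A fixed set that matches the cost of the best coverage set on every problem must accept every block. Its risk on contexts of the second type is then $K\eta$. Learning from contexts lowers this factor from $K$ to nearly $1$, by Corollary~\ref{cor:coverage}.
\end{remark}

\begin{remark}[The benchmark must be restricted]
One might hope to compete with every set whose own robust solutions have small risk on the given family. The same instance rules this out at any constant factor. If $H_1$ is not on the list, then $t(\ones_{H_1}-m\ones_{H_1^c})\in S$ for all $t\ge0$, so $S$ forces $z=0$ in that context. For small $\theta$, the block $H_1$ is on the list with probability at most $T/\binom{m}{m/K}=o(1)$. The risk of $S$ is thus at most $\theta\eta+o(1)$. A learner that matches its cost from $e^{\kappa m}$ samples has average risk at least $a(1-\theta)^2$, and $\theta$ can be arbitrarily small.
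\end{remark}

\section{Conclusions and discussion}

Under bounded dependence, we have determined the risk at which the cost of the best certified uncertainty set can be matched from a number of samples independent of the dimension. The threshold depends on the problem family only through $K=\Gamma L$. The sets that attain it have a closed form, which charges part of the risk once to the outcomes of low score and divides the rest equally among the constraints. Against certified policies, the scores can be trained by gradient descent with a global guarantee.

The results have limits. The shape of the set is shared across contexts, and the first-stage maps $b(x)$ and $A(x)$ are not trained with it. We optimize the robust objective and guarantee the chance constraint, whereas \citet{wang} also weigh the realized average cost in their outer objective. The efficient algorithm has a narrower benchmark than the exhaustive search. Finally, we have not optimized the polynomial sample bounds or tested the method numerically.

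\appendix
\section{Proof of Proposition~\ref{prop:cert}}\label{appx:cert}

\paragraph{Coverage sets.}
Take $\Omega=S$, and let $\G$ consist of all affine functions that are at most $-1$ on $S$. Both expectations in~\eqref{eq:cert} vanish. By strict separation and rescaling, every point outside $S$ makes some member of $\G$ positive.

\paragraph{Gaussian data.}
Every closed halfspace containing $S$ has probability at least $\Phi(q)$, so it contains the ball of radius $q$. Hence $S$ contains this ball. Its polar $S^\circ$ consists of vectors of norm at most $1/q$, and $S=\{u\mid p^Tu\le1\ \forall p\in S^\circ\}$.

Take $p_1,\dots,p_r\in S^\circ$, and let $X(u)=\max_ip_i^Tu$. This function is $(1/q)$-Lipschitz, and $\prob_u(X\le1)\ge\Phi(q)$. The Gaussian isoperimetric inequality states that the $d$-neighborhood of a set of probability at least $\Phi(q)$ has probability at least $\Phi(q+d)$. It gives $\prob_u(X>t)\le1-\Phi(tq)$ for $t\ge1$. With $s=\rho/q-1$, integration yields
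\[
\E_u(X-1)_+\le\frac{\varphi(q)-q\eta}{q}=s\eta.
\]
Thus the functions $g_p=(p^Tu-1-s)/s$, for $p\in S^\circ$, satisfy the first inequality of~\eqref{eq:cert} with $\Omega=\R^m$. They define the set $(1+s)S$.

Let $Y$ be the excess of a standard normal variable over $q$, conditioned on being positive. Then $\E Y=qs$ and $\E_u(1+g_p)_+^2\le\eta\,\E Y^2/(\E Y)^2$. A nonnegative variable with a log-concave density satisfies $\E Y^2\le2(\E Y)^2$, so this is at most $2\eta\le1$.

\paragraph{Symmetric sets.}
We adapt the exhaustion argument behind the factorization theorem of \citet{nikishin}. For real numbers $y_j$ and independent random signs $\sigma_j$, we have
\begin{equation}\label{eq:signs}
\prob\Big(\sum_j\sigma_jy_j\ge\max_j|y_j|\Big)\ge\frac14,
\end{equation}
because the largest term and the sum of the others are independent and symmetric.

Choose $p_1,\dots,p_m\in S^\circ$ with the largest absolute determinant. By Cramer's rule, every $p\in S^\circ$ is a combination of them with coefficients in $[-1,1]$. The vector $m^{-1}\sum_i\sigma_ip_i$ lies in $S^\circ$, so safety and~\eqref{eq:signs} give $\prob_u(\max_i|p_i^Tu|>m)\le4\eta$. Outside this event, $|p^Tu|\le m^2$ for all $p\in S^\circ$.

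Call a measurable set $A$ \emph{heavy} if there are $v\in S^\circ$ and $t\ge1$ such that $|v^Tu|>t$ on $A$ and $\prob_u(A)\ge8\eta/(rt)$. Take a maximal family of disjoint heavy sets $A_j$, with witnesses $(v_j,t_j)$. It is countable. We claim that its total probability is at most $4\eta$.

Otherwise, some finite subfamily has probability above $4\eta$. Pack its indices into bins of capacity one by the first-fit rule, giving $j$ the size $1/t_j$. All bins but at most one are more than half full. If there are at most $r$ bins, keep them all. If there are more, keep $r$ that are more than half full, which carry probability above $(8\eta/r)(r/2)=4\eta$. For each kept bin, form $\sum_j\sigma_jv_j/t_j\in S^\circ$, summing over that bin. By~\eqref{eq:signs}, at any point of a kept set $A_j$, the inner product with the vector of its bin exceeds $1$ with probability at least $1/4$. Some choice of signs thus gives at most $r$ inequalities that are valid on $S$ and fail jointly with probability above $\eta$. This contradicts safety and proves the claim.

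Let $\Omega$ be the set of points outside all $A_j$ at which $\max_i|p_i^Tu|\le m$. Then $\prob_u(\Omega^c)\le8\eta$. By maximality, $\prob_u(u\in\Omega,\ |p^Tu|>t)\le8\eta/(rt)$ for all $p\in S^\circ$ and $t\ge1$, and this probability vanishes for $t\ge m^2$. The functions $p^Tu-2$, for $p\in S^\circ$, define $2S$. Any $r$ of them, $g_1,\dots,g_r$, satisfy
\[
\E_u\Big[\ones_\Omega\max_{i\le r}(1+g_i)_+\Big]\le\int_1^{m^2}\frac{8\eta}{t}\,dt=16\eta\log m,
\qquad
\E_u\big[\ones_\Omega(1+g_1)_+^2\big]\le\int_1^{m^2}2t\,\frac{8\eta}{rt}\,dt\le16m^2.
\]
This proves (c).\qed

\end{document}
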